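# Incorporating the loss function makes gradient descent–ascent converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent–ascent fails on min-max problems as simple as $\min_x\max_y xy$. The usual remedies change the search direction, average the iterates, or use negative stepsizes. Motivated by the AdamL optimizer, we prove that none of this is needed. It suffices that one player multiplies its learning rate by an increasing function of its running loss and rescales its coordinates once at random. The iterates then converge almost surely to a saddle point of every Lipschitz convex–concave game on compact convex sets. The game may be nonsmooth, its value is unknown, losses and subgradients are noisy, and any momentum parameter is allowed. We also bound the mean duality gap of the iterates at a rate that gives complexity polynomial in the dimension and the accuracy. Two examples show that neither the increasing learning rate nor the random rescaling can be dropped.

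## 1 Introduction

Min-max problems, such as the training of generative adversarial networks (GANs), are usually attacked by giving each player its own first-order optimizer. The resulting gradient descent–ascent (GDA) method is cheap, but its iterates may rotate around the equilibrium instead of approaching it. This happens for Wasserstein GANs (Mescheder et al., 2018), and it happens in bilinear games even when both players use Adam (Feng et al., 2026).

Xia and Massei (2023) proposed AdamL, a variant of Adam whose stepsize, in its Adaptive Mode, grows and shrinks with the loss. One of their most pronounced gains occurs in a min-max problem. Giving loss information to the discriminator alone lowers the FID score of a Wasserstein GAN from 99.7 to 60.4. Their theory treats minimization under the Polyak–Łojasiewicz inequality and does not cover games. This raises the question of whether the loss, a single noisy scalar, can stop a rotation in arbitrarily many dimensions.

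**Prior Work.** In convex–concave games, the average of $K$ stochastic GDA iterates has duality gap $O(K^{-1/2})$ (Nemirovski et al., 2009). To make the iterates themselves converge, one normally modifies the direction. Extragradient and optimistic steps do this for smooth games (Korpelevich, 1976; Popov, 1980), and anchoring also handles stochastic subgradients (Ryu et al., 2019).

Shugart and Altschuler (2025) keep the GDA directions and obtain convergence for smooth unconstrained problems with exact gradients. Their stepsizes are periodically negative, and they show that every predetermined nonnegative schedule fails on $xy$.

Learning rates that react to the payoff go back to the "Win or Learn Fast" rule of Bowling and Veloso (2002), whose convergence theorem concerns continuous time and two actions per player. The closest method to ours is the scheduler of Hazimeh and Ponomareva (2023). It multiplies the discriminator's learning rate by a nondecreasing function of a moving average of its loss, and it is supported by large-scale experiments. We know of no published convergence proof for such a rule in general convex–concave games.

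**Contribution of the paper.** We study projected stochastic GDA with momentum, in which the minimizing player uses a loss-dependent learning rate and a fixed random diagonal scaling. For every Lipschitz convex–concave game on compact convex sets of total dimension $n$, Theorem 7 shows that

$$
\frac{\sum_{k<K}\eta_k\,\mathrm E[\operatorname{gap}(z^{(k)})]}{\sum_{k<K}\eta_k}\le C\,n^4\left(\frac{1+\sum_{k<K}\eta_k^2}{\sum_{k<K}\eta_k}\right)^{1/6},
$$

where $\eta_k$ are the base stepsizes. If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, the whole sequence $z^{(k)}$ converges almost surely to a saddle point.

The left-hand side averages the gaps of individual iterates, and for ordinary GDA it need not tend to zero. We assume no smoothness, strict convexity, growth condition or uniqueness of the equilibrium. We also derive a last-iterate rate under quadratic growth, and almost sure convergence with an adaptive second moment.

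Damping a conservative system by feedback is a classical idea in control (Jurdjevic and Quinn, 1978). Here it readily shows that the running loss settles at the value of the game. The difficulty is to deduce that the players settle too. We show that the iterates approximately obey a bilinear game *that does not depend on the realized scaling*. The scaling therefore separates the frequencies of that game, and no oscillation can stay hidden from the loss.

**Outline.** Section 2 describes the method. Section 3 proves the convergence results, and Section 4 gives the two counterexamples. Section 5 discusses the limits of the analysis.

**Notation.** The superscript $(k)$ marks the iteration and is omitted when it is clear. We write $z=(x,y)$ and use $\|\cdot\|$ for Euclidean and operator norms. The projection onto $\mathcal X$ in the norm $(x^TMx)^{1/2}$ is $\Pi^M_{\mathcal X}$. The imaginary unit is $\mathrm i$.

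## 2 Adaptive gradient methods for min-max problems

We consider

$$
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y),
$$

where $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ are nonempty compact convex sets of diameter at most $D$, and $n=n_1+n_2$.

**Assumption 1.** The function $f$ is $G$-Lipschitz, convex in $x$ and concave in $y$. Given $z$ and a fresh independent sample $\xi$, an oracle returns Borel functions $F,\hat g,\hat h$ of $(z,\xi)$ such that:

- $F$ lies in a compact interval $\mathcal I$, and $\mathrm E[F]=f(z)$;
- $\mathrm E[\hat g]$ is a subgradient of $f(\cdot,y)$ at $x$, and $\mathrm E[\hat h]$ is a supergradient of $f(x,\cdot)$ at $y$;
- $\|(\hat g,\hat h)\|\le G$.

By the minimax theorem, the set $\mathcal Z^*$ of saddle points is nonempty, compact and convex. We denote the value of the game by $f^*$. The duality gap

$$
\operatorname{gap}(z)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y)
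$$

is nonnegative, Lipschitz, and zero exactly on $\mathcal Z^*$.

### 2.1 The role of the loss in choosing the stepsize

As motivation, take $f=xy$ and the flow $\dot x=-a(f)\,y$, $\dot y=x$, with $a$ positive and increasing. Then

$$
\frac{d}{dt}\Big(\frac{x^2}{2a(0)}+\frac{y^2}{2}\Big)=-\Big(\frac{a(f)}{a(0)}-1\Big)f\le0 .
$$

Energy is lost whenever the loss differs from the value of the game. That value enters the weight $1/a(0)$, but the players never use it.

For $f=\sum_j\omega_jx_jy_j$, the undamped flow is a sum of oscillations with frequencies $\omega_j$. If two frequencies coincide, their contributions to the loss can cancel forever. A random rescaling of the coordinates prevents this.

### 2.2 A descent–ascent method incorporating the loss function

> **Algorithm 1**
>
> **Input:** $z^{(0)}\in\mathcal X\times\mathcal Y$, $\ell^{(0)}\in\mathcal I$, $\beta_1\in[0,1)$, $\kappa>0$, a scaling function $a$, and deterministic nonincreasing stepsizes $\eta_k\in(0,1/\kappa]$.
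>
> **Initialize** $m^{(0)}=(m_x^{(0)},m_y^{(0)})=0$. Draw a diagonal $n_1\times n_1$ matrix $M$ whose diagonal entries are independent and uniform on $[1,2]$.
>
> **For** $k=0,1,\dots$, query $(F,\hat g,\hat h)$ at $z^{(k)}$ and set
>
> $$
> \begin{aligned}
> m^{(k+1)}&=\beta_1m^{(k)}+(1-\beta_1)(\hat g,\hat h),\\
> x^{(k+1)}&=\Pi^M_{\mathcal X}\big(x^{(k)}-\eta_k\,a(\ell^{(k)})\,M^{-1}m_x^{(k+1)}\big),\\
> y^{(k+1)}&=\Pi_{\mathcal Y}\big(y^{(k)}+\eta_k\,m_y^{(k+1)}\big),\\
> \ell^{(k+1)}&=(1-\kappa\eta_k)\,\ell^{(k)}+\kappa\eta_kF .
> \end{aligned}
> $$

**Assumption 2.** The function $a:\mathcal I\to(0,\infty)$ is Lipschitz, and for some $\alpha>0$,

$$
(a(\ell)-a(f^*))(\ell-f^*)\ge\alpha(\ell-f^*)^2\qquad\text{for all }\ell\in\mathcal I .
$$

### 2.3 Choosing the hyperparameters

Every positive Lipschitz function with slope at least $\alpha$ satisfies Assumption 2, whatever $f^*$ is. Both $\alpha$ and $\kappa$ may be arbitrarily small. One admissible choice is $a(\ell)=(\ell-f_{\min})^{\varphi/2}$ with $\varphi>0$ and $f_{\min}<\min\mathcal I$, which is the dependence on the loss in the Adaptive Mode of AdamL. If $\mathcal X$ is a box, the projection is ordinary weight clipping.

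Algorithm 1 isolates the mechanism of AdamL, but the two methods differ. Here the full loss is averaged before $a$ is applied, the resulting factor is kept outside the second moment, and $M$ is added. A second moment estimate is restored in Corollary 9.

## 3 Convergence analysis

Assumptions 1 and 2 hold throughout this section. The positive constants $C,c$, and those hidden in $O(\cdot)$, depend only on $D,G,\mathcal I,\beta_1,\kappa,\alpha$ and on the minimum, maximum and Lipschitz constant of $a$. In particular, they do not depend on $n$.

To permit restarts, we allow the initial state $(z^{(0)},\ell^{(0)},m^{(0)})$ to be random and to depend on $M$. We only require that $\|m^{(0)}\|\le G$ and that the samples be independent of the pair formed by $M$ and the initial state. The expectation $\mathrm E_k$ is conditional on this pair and on the first $k$ samples.

Translate a saddle point to the origin, and subtract $f^*$ from $f$, $F$ and $\ell$. Divide both $a$ and $M$ by $a(f^*)$, which does not change the iterates. The diagonal entries of $M$ are now uniform on some interval $[m_0,2m_0]$ with $c\le m_0\le C$. Writing $a=a(\ell)$, we have

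$$
f(0,y)\le0\le f(x,0),\qquad (a-1)\ell\ge c\ell^2,\qquad |a-1|\le C|\ell|. \tag{1}
$$

We first absorb the projections into the gradients. Define $N_x,N_y$ by

$$
x^{(k+1)}=x^{(k)}-\eta_kaM^{-1}(m_x^{(k+1)}+N_x),\qquad y^{(k+1)}=y^{(k)}+\eta_k(m_y^{(k+1)}-N_y).
$$

These are outer normal vectors to $\mathcal X$ at $x^{(k+1)}$ and to $\mathcal Y$ at $y^{(k+1)}$. Projections are nonexpansive, so $\|z^{(k+1)}-z^{(k)}\|\le C\eta_k$ and $\|N_x\|,\|N_y\|\le C$. Hence $N_x^T(x'-x^{(k)})\le C\eta_k$ for all $x'\in\mathcal X$, and similarly for $N_y$.

Set $g=\mathrm E_k[\hat g+N_x]$ and $h=\mathrm E_k[\hat h-N_y]$. Then $\|g\|,\|h\|\le C$. With $f=f(x,y)$ and $\eta=\eta_k$, every $(x',y')\in\mathcal X\times\mathcal Y$ satisfies

$$
f(x',y)\ge f+g^T(x'-x)-C\eta,\qquad f(x,y')\le f+h^T(y'-y)+C\eta. \tag{2}
$$

Fix a horizon $K$. For a sequence of random variables $Y^{(k)}$, define

$$
\langle Y\rangle=\frac{\sum_{k<K}\eta_k\,\mathrm E[Y^{(k)}\mid M]}{\sum_{k<K}\eta_k},\qquad \delta=\frac{1+\sum_{k<K}\eta_k^2}{\sum_{k<K}\eta_k}.
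$$

Note that $\langle\eta\rangle\le\delta$. The *drift* of a function $\Phi(x,y,\ell)$ is

$$
\mathcal L\Phi=-a\,g^TM^{-1}\nabla_x\Phi+h^T\nabla_y\Phi+\kappa(f-\ell)\,\partial_\ell\Phi .
$$

It obeys the product and chain rules, and its average is always small.

**Lemma 1.** *Let $\Phi$ be a real or complex function on $\mathcal X\times\mathcal Y\times\mathcal I$, possibly depending on $M$ and the initial state. Suppose that $|\Phi|$, $\|\nabla\Phi\|$ and the Lipschitz constant of $\nabla\Phi$ are at most $A$. Then*

$$
\Phi^{(K)}-\Phi^{(0)}=\sum_{k<K}\eta_k\,\mathcal L\Phi^{(k)}+\Theta_K,\qquad |\mathrm E_0[\Theta_K]|\le CA\Big(\eta_0+\sum_{k<K}\eta_k^2\Big).
$$

*In particular, $|\langle\mathcal L\Phi\rangle|\le CA\delta$. If $\sum_k\eta_k^2<\infty$, then $\Theta_K$ converges almost surely.*

**Proof.** We have $m^{(k+1)}=(\hat g,\hat h)-\frac{\beta_1}{1-\beta_1}(m^{(k+1)}-m^{(k)})$. Taylor's formula therefore gives

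$$
\Phi^{(k+1)}-\Phi^{(k)}=\eta_k\mathcal L\Phi^{(k)}+\Delta_k+q_k^T(m^{(k+1)}-m^{(k)})+O(A\eta_k^2),
$$

where $\mathrm E_k[\Delta_k]=0$, $|\Delta_k|\le CA\eta_k$, and

$$
q_k=\frac{\beta_1\eta_k}{1-\beta_1}\big(aM^{-1}\nabla_x\Phi,\,-\nabla_y\Phi\big).
$$

Since $z$ and $\ell$ move by $O(\eta_k)$, we have $\|q_k\|\le CA\eta_k$ and $\|q_{k+1}-q_k\|\le CA(\eta_k-\eta_{k+1}+\eta_k^2)$. Summation by parts bounds the sum of the momentum terms by $CA(\eta_0+\sum_{k<K}\eta_k^2)$. It also shows that this sum converges when $\sum\eta_k^2<\infty$. In that case the martingale $\sum\Delta_k$ is bounded in $L^2$, so it converges almost surely. ∎

### 3.1 Monotonicity

Define the residuals $R_1=g^Tx-f$ and $R_2=f-h^Ty$, and the energy

$$
V=\tfrac12x^TMx+\tfrac12\|y\|^2+\frac1\kappa\int_0^\ell(a(t)-1)\,dt .
$$

By (1), $V$ lies between constant multiples of $\|z\|^2+\ell^2$.

**Proposition 2.** *We have $\mathcal LV\le C\eta$ and $\langle|R_1|+|R_2|+\ell^2\rangle\le C\delta$.*

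**Proof.** Taking $(x',y')=0$ in (2) and using (1) gives $R_1,R_2\ge-C\eta$. Moreover,

$$
\mathcal LV=-a(f+R_1)+(f-R_2)+(a-1)(f-\ell)=-aR_1-R_2-(a-1)\ell .
$$

Thus $\mathcal LV\le-c(|R_1|+|R_2|+\ell^2)+C\eta$. Average this inequality and apply Lemma 1. ∎

The running loss is therefore close to the value of the game on average. The next three subsections transfer this to the duality gap. Since the gap is bounded by $C$, we assume in them that $\delta\le1$.

### 3.2 A bilinear model of the iterates

Given subspaces $U\subset\mathbb R^{n_1}$ and $W\subset\mathbb R^{n_2}$ and a linear map $B:U\to W$, let

$$
\begin{aligned}
\mathcal G&=\{(B^Tw+u',\,w):w\in W,\ u'\in U^\perp\},\\
\mathcal G^\perp&=\{(u,\,-Bu+w'):u\in U,\ w'\in W^\perp\}.
\end{aligned}\tag{3}
$$

The conditions $(g,y)\in\mathcal G$ and $(x,-h)\in\mathcal G^\perp$ say that $g$ and $h$ are the gradients of the game $y^TBx$ on $U\times W$, up to normal vectors.

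**Proposition 3.** *There are deterministic $U,W,B$ such that*

$$
d:=\operatorname{dist}((g,y),\mathcal G)+\operatorname{dist}((x,-h),\mathcal G^\perp)
$$

*satisfies $\mathrm E\langle d\rangle\le Cn^{3/4}\sqrt\delta$.*

**Proof.** Evaluate all quantities at an independent random index $k<K$, chosen with probability proportional to $\eta_k$. Let primes denote an independent copy of the entire experiment, including $M$. By (2),

$$
f+g^T(x'-x)-C\eta\ \le\ f(x',y)\ \le\ f'+h'^T(y-y')+C\eta' .
$$

Hence $\Lambda:=g^Tx'-y^Th'\le R_1+R_2'+C(\eta+\eta')$. By Proposition 2, the positive part of $\Lambda$ has mean at most $C\delta$.

Lemma 1, applied to linear functions of $Mx$ and of $y$, gives $\|\mathrm E[ag]\|+\|\mathrm E[h]\|\le C\delta$. By independence,

$$
\mathrm E[a\Lambda]=\mathrm E[ag]^T\mathrm E[x']-\mathrm E[ay]^T\mathrm E[h']=O(\delta).
$$

Since $c\le a\le C$, the negative part of $\Lambda$ also has mean at most $C\delta$. With $p=(g,y)$ and $q=(x,-h)$, we have shown that

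$$
\mathrm E|p^Tq'|\le C\delta .
$$

John's theorem (John, 1948) states that every norm on $\mathbb R^n$ is within a factor $\sqrt n$ of a Euclidean one. Apply it to the seminorm $b\mapsto\mathrm E|p^Tb|$ on the orthogonal complement of its kernel. We obtain a symmetric positive semidefinite matrix $T$ with

$$
\|Tb\|\le\mathrm E|p^Tb|\le\sqrt n\,\|Tb\|\qquad\text{for all }b\in\mathbb R^n .
$$

In particular, $\mathrm E\|Tq\|\le C\delta$.

Let $\mathcal G$ be spanned by the eigenvectors of $T$ with eigenvalue at least $\theta$. Then $\mathrm E[\operatorname{dist}(q,\mathcal G^\perp)]\le C\delta/\theta$. Summing $\mathrm E|p^Tb|$ over the remaining orthonormal eigenvectors $b$ gives $\mathrm E[\operatorname{dist}(p,\mathcal G)]\le n^{3/2}\theta$. The choice $\theta=n^{-3/4}\sqrt\delta$ proves the estimate.

Finally, every subspace $\mathcal G$ has the form (3). Let $U$ be the projection of $\mathcal G^\perp$ onto $\mathbb R^{n_1}$, and $W$ the projection of $\mathcal G$ onto $\mathbb R^{n_2}$. We have $(0,w')\in\mathcal G^\perp$ exactly when $w'\in W^\perp$. Thus each $u\in U$ has a unique $Bu\in W$ with $(u,-Bu)\in\mathcal G^\perp$. This gives the second line of (3), and the first follows by taking orthogonal complements. ∎

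Proposition 3 is a quantitative counterpart of the fact that limiting trajectories of contraction semigroups and saddle flows obey linear equations (Dafermos and Slemrod, 1973; Holding and Lestas, 2021). The model may depend on $K$, but it does not depend on the realization of $M$.

### 3.3 Separation of the frequencies

Let $\omega_1,\dots,\omega_r$ be the nonzero singular values of $B$ when $U$ carries the inner product $u^TMu'$. Set

$$
\tau=\min_{p\ne j}\frac{|\omega_p-\omega_j|}{\omega_p+\omega_j},
$$

with $\tau=1$ if $r\le1$. The following bound is in the spirit of the estimate of Minami (1996) for random diagonal perturbations. We give a direct proof.

**Proposition 4.** *For all $t>0$, $\mathrm P(\tau\le t)\le Cn^5t$. Consequently, $\mathrm E[\tau^{-1/2}]\le Cn^{5/2}$.*

**Proof.** We may assume $t\le1/2$ and $r\ge2$. The numbers $\lambda_j=\omega_j^2$ have $M$-orthonormal eigenvectors $u_j\in U$ satisfying

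$$
(Bu_j)^TBu=\lambda_j\,u_j^TMu\qquad\text{for all }u\in U. \tag{4}
$$

By the min-max principle, each ordered eigenvalue stays in a deterministic interval whose endpoints have ratio 2. Hence there is a deterministic set of at most $Cn/t$ positive numbers $\lambda$ with the following property: if $\tau\le t$, then two eigenvalues lie in one of the intervals $[\lambda,(1+Ct)\lambda]$.

Let $P\in\mathbb R^{n_1\times2}$ contain the two corresponding eigenvectors. Since $P^TMP$ is the identity, the singular values of $P$ lie in $[c,C]$. Choose a pair $J$ of rows maximizing $|\det P_J|$. By Cramer's rule, all entries of $PP_J^{-1}$ have modulus at most 1. It follows that $\|P_J^{-1}\|\le C\sqrt n$.

For fixed $\lambda$ and $J$, let $\Omega$ be the compact set of matrices $M$ that admit such a pair of eigenvectors with $\|P_J^{-1}\|\le C\sqrt n$. Take $M,M'\in\Omega$, with eigenvector matrices $P,P'$ and diagonal eigenvalue matrices $\Sigma,\Sigma'$. By (4),

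$$
\Sigma\,P^TMP'=(BP)^TBP'=P^TM'P'\,\Sigma' .
$$

Dividing by $\lambda$ yields $\|P^T(M-M')P'\|\le Ct$.

If $M$ and $M'$ agree outside $J$, this matrix equals $P_J^T(M-M')_{JJ}P'_J$, so $\|M-M'\|\le Cnt$. Thus every section of $\Omega$ in the two coordinates $J$ has area at most $Cn^2t^2$. Fubini's theorem gives $\mathrm P(M\in\Omega)\le Cn^2t^2$.

Summing over $\lambda$ and $J$ proves the first claim. The second follows from

$$
\mathrm E[\tau^{-1/2}]\le\int_0^\infty\min\{1,Cn^5s^{-2}\}\,ds\le Cn^{5/2}.\qquad∎
$$

### 3.4 Decay of the oscillations

Fix $M$ with $\tau>0$. Put $\tilde x=M^{1/2}x$ and $\tilde U=M^{1/2}U$, and let $\tilde B=BM^{-1/2}:\tilde U\to W$. Take a singular value decomposition $\tilde B\tilde u_j=\omega_jw_j$. For $j\le r$, define the *modes* and their coefficients

$$
\zeta_j=\tilde u_j^T\tilde x+\mathrm i\,w_j^Ty,\qquad (c_j,s_j)=\frac{(1,\omega_j)}{\sqrt{1+\omega_j^2}} .
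$$

Complete the singular vectors with orthonormal bases of $\ker\tilde B$, $\ker\tilde B^T$, $\tilde U^\perp$ and $W^\perp$. Each added vector $\tilde u\in\mathbb R^{n_1}$ or $w\in\mathbb R^{n_2}$ gives one further mode, $\zeta_j=\tilde u^T\tilde x$ or $\zeta_j=\mathrm i\,w^Ty$. For these modes, set $(c_j,s_j)=(1,0)$ on the two kernels and $(c_j,s_j)=(0,1)$ on the two orthogonal complements. There are at most $n$ modes in total.

Define the error

$$
e=d+|\ell|+|R_1|+|R_2|,\qquad \bar e=\langle e\rangle+\sqrt\delta .
$$

Then $e\le C$, and Propositions 2 and 3 give

$$
\mathrm E[\bar e]\le Cn^{3/4}\sqrt\delta. \tag{5}
$$

When $a=1$, the vector with entries $c_j\mathcal L\zeta_j-\mathrm is_j\zeta_j$ is a linear function of $(g,y,x,h)$ with norm at most $C$. By (3), it vanishes when $d=0$. Restoring $a$ changes this vector by $O(|\ell|)$. Therefore

$$
c_j\mathcal L\zeta_j=\mathrm is_j\zeta_j+e_j,\qquad \sum_j|e_j|^2\le Ce^2. \tag{6}
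$$

We now isolate each mode by correlating the loss with a function that rotates at twice the frequency of that mode.

**Proposition 5.** *For every $j\le r$, we have $s_j\langle|\zeta_j|^3\rangle\le Cn\bar e/\tau$.*

**Proof.** Let $\rho=\sqrt\delta$ and

$$
\psi=\frac{\bar\zeta_j^{\,2}}{\sqrt{|\zeta_j|^2+\rho^2}} .
$$

As a function of $\zeta_j$, it satisfies $|\psi|\le|\zeta_j|$. Its first derivatives are $O(1)$ and its second derivatives are $O(1/\rho)$. Rotating $\zeta_j$ by an angle $\theta$ rotates $\psi$ by $-2\theta$. Hence (6) implies

$$
c_j\mathcal L\psi=-2\mathrm is_j\psi+O(e). \tag{7}
$$

For each product $\Phi$ with $\psi$ used below, Lemma 1 gives $\langle\mathcal L\Phi\rangle=O(\delta/\rho)=O(\bar e)$.

Consider

$$
Q=x^TMx-\|y\|^2=\tfrac12\sum_p(\zeta_p^2+\bar\zeta_p^{\,2}).
$$

We have $\mathcal LQ=-2a(f+R_1)-2(f-R_2)=-4f+O(e)$ and $\mathcal L\ell=\kappa f+O(e)$. Thus $\mathcal L(Q+4\ell/\kappa)=O(e)$. By (7),

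$$
c_j\mathcal L\big((Q+4\ell/\kappa)\psi\big)=-2\mathrm is_jQ\psi+O(e),
$$

and averaging gives

$$
s_j|\langle Q\psi\rangle|\le C\bar e. \tag{8}
$$

Next we bound the individual terms of $Q\psi$. For every mode $p$, (6) and (7) give

$$
\begin{aligned}
c_pc_j\mathcal L(\zeta_p^2\psi)&=2\mathrm i(s_pc_j-s_jc_p)\,\zeta_p^2\psi+O((c_p+c_j)e),\\
c_pc_j\mathcal L(\bar\zeta_p^{\,2}\psi)&=-2\mathrm i(s_pc_j+s_jc_p)\,\bar\zeta_p^{\,2}\psi+O((c_p+c_j)e).
\end{aligned}\tag{9}
$$

The coefficients satisfy

$$
s_pc_j+s_jc_p\ge\tfrac12s_j(c_p+c_j),\qquad |s_pc_j-s_jc_p|\ge\tau(s_pc_j+s_jc_p)\quad(p\ne j).
$$

For the first inequality, use the term $s_jc_p$ if $c_p\ge c_j$, and use $s_p\ge s_j$ otherwise. The second is the definition of $\tau$ when $p\le r$. When $p>r$, it holds because one of the two products vanishes and $\tau\le1$.

Average (9) and divide by $c_p+c_j>0$. This yields

$$
s_j|\langle\bar\zeta_p^{\,2}\psi\rangle|\le C\bar e\quad\text{for all }p,\qquad s_j|\langle\zeta_p^2\psi\rangle|\le C\bar e/\tau\quad\text{for }p\ne j .
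$$

Only one term of $Q\psi$ remains, so (8) gives $s_j\langle\zeta_j^2\psi\rangle\le Cn\bar e/\tau$. The claim follows from

$$
\zeta_j^2\psi\ge\frac{|\zeta_j|^4}{|\zeta_j|+\rho}\ge|\zeta_j|^3-\rho|\zeta_j|^2 .\qquad∎
$$

In a nonsmooth game the frequencies can be arbitrarily large, so small amplitudes do not imply small subgradients. To bound the gap, we treat fast and slow modes separately.

**Proposition 6.** *We have $\langle\operatorname{gap}\rangle\le Cn^{4/3}(\bar e/\tau)^{1/3}$.*

**Proof.** Put $\sigma=(n^{5/2}\bar e/\tau)^{1/3}$. We must show that $\langle\operatorname{gap}\rangle\le C\sigma\sqrt n$, so we may assume $\sigma\le1$. Then $\delta\le\bar e\le\sigma^3$.

Regard the modes as a vector $\zeta\in\mathbb R^n$, which is an orthogonal transformation of $(\tilde x,y)$. Let $\mathcal Z$ be the feasible set in these coordinates. Split $\zeta=\zeta^{\rm f}+\zeta^{\rm s}$, where the fast part $\zeta^{\rm f}$ consists of the modes with $s_j>c_j$.

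By (6), a slow mode satisfies $|\mathcal L\zeta_j|\le\sqrt2(s_j|\zeta_j|+|e_j|)$, and $s_j=0$ if $j>r$. A fast mode satisfies $|\zeta_j|\le\sqrt2s_j|\zeta_j|$, and $|\zeta_j|=|e_j|$ if $j>r$. Consequently, $b:=\|\zeta^{\rm f}\|+\|\mathcal L\zeta^{\rm s}\|$ obeys

$$
b^3\le C\Big(\sum_{j\le r}s_j^2|\zeta_j|^2+e^2\Big)^{3/2}\le C\Big(\sqrt n\sum_{j\le r}s_j|\zeta_j|^3+e\Big).
$$

Proposition 5 gives $\langle b^3\rangle\le C\sigma^3$.

For $\zeta,\zeta'\in\mathcal Z$, let $H(\zeta,\zeta')=f(x,y')-f(x',y)$. This function is $C$-Lipschitz in $\zeta$ and concave in $\zeta'$, and its maximum over $\zeta'$ is $\operatorname{gap}(\zeta)$. At the iterates, (2) gives

$$
H(\zeta,\zeta')\le h^Ty'-g^Tx'+R_1+R_2+C\eta\le(\mathcal L\zeta)^T\zeta'+C(e+\eta). \tag{10}
$$

We choose $\zeta'$ as a smoothed best response to the slow part. For $w\in\mathbb R^n$, let $\Gamma(w)$ be a Borel choice of maximizer of $H(\Pi_{\mathcal Z}w,\cdot)$. Then $H(\zeta,\Gamma(w))\ge\operatorname{gap}(\zeta)-C\|\zeta-w\|$.

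Let $\Gamma_\sigma(w)=\mathrm E[\Gamma(w+\sigma\chi)]$, where $\chi$ is a standard Gaussian vector. This map takes values in $\mathcal Z$. Differentiating the Gaussian density shows that its first and second derivatives have operator norms at most $C/\sigma$ and $C/\sigma^2$. By Jensen's inequality,

$$
H(\zeta,\Gamma_\sigma(\zeta^{\rm s}))\ge\operatorname{gap}(\zeta)-C(b+\sigma\sqrt n).
$$

Combining this with (10), we get

$$
\operatorname{gap}(\zeta)\le(\mathcal L\zeta^{\rm f})^T\Gamma_\sigma(\zeta^{\rm s})+C(b+e+\eta+\sigma\sqrt n).
$$

For $\Phi=(\zeta^{\rm f})^T\Gamma_\sigma(\zeta^{\rm s})$, the first term on the right equals $\mathcal L\Phi+O(b^2/\sigma)$. Lemma 1 with $A=C/\sigma^2$ now yields

$$
\langle\operatorname{gap}\rangle\le C\Big(\frac{\delta}{\sigma^2}+\frac{\langle b^2\rangle}{\sigma}+\langle b\rangle+\bar e+\sigma\sqrt n\Big)\le C\sigma\sqrt n .\qquad∎
$$

### 3.5 Convergence results

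We state the results in the original variables.

**Theorem 7.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with any $\beta_1\in[0,1)$.*

*(i) For every $K\ge1$,*

$$
\frac{\sum_{k<K}\eta_k\,\mathrm E[\operatorname{gap}(z^{(k)})]}{\sum_{k<K}\eta_k}\le Cn^4\left(\frac{1+\sum_{k<K}\eta_k^2}{\sum_{k<K}\eta_k}\right)^{1/6}.
$$

*For $\eta_k=1/(\kappa\sqrt K)$, the right-hand side is at most $Cn^4K^{-1/12}$.*

*(ii) If $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then almost surely $z^{(k)}$ converges to a saddle point and $\ell^{(k)}\to f^*$.*

**Proof.** (i) The case $\delta>1$ is trivial. Otherwise, Proposition 6, Hölder's inequality, (5) and Proposition 4 give

$$
\mathrm E\langle\operatorname{gap}\rangle\le Cn^{4/3}(\mathrm E[\bar e])^{1/3}(\mathrm E[\tau^{-1/2}])^{2/3}\le Cn^{4/3+1/4+5/3}\delta^{1/6}\le Cn^4\delta^{1/6}.
$$

(ii) Let $V_{z^*}$ be the energy centered at $z^*\in\mathcal Z^*$. In the decomposition of Lemma 1 for $V_{z^*}$, the remainder $\Theta_K$ converges almost surely. By Proposition 2, the positive parts of the terms $\eta_k\mathcal LV_{z^*}^{(k)}$ are summable. Since $V_{z^*}\ge0$, the sequence $V_{z^*}^{(k)}$ converges almost surely.

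This holds simultaneously on a countable dense subset of $\mathcal Z^*$. It then holds for all $z^*\in\mathcal Z^*$, because $V_{z^*}$ is uniformly Lipschitz in $z^*$.

As $K\to\infty$ we have $\delta\to0$. Part (i), Proposition 2 and Fatou's lemma imply

$$
\liminf_{k\to\infty}\big(\operatorname{gap}(z^{(k)})+(\ell^{(k)}-f^*)^2\big)=0\quad\text{almost surely}.
$$

By compactness, $(z^{(k)},\ell^{(k)})$ has a cluster point $(z^*,f^*)$ with $z^*\in\mathcal Z^*$. The convergent sequence $V_{z^*}^{(k)}$ therefore tends to zero, which proves the claim. ∎

A growth condition turns part (i) into a rate for the last iterate. The condition below holds in every matrix game, by the error bound for systems of linear inequalities (Hoffman, 1952).

**Corollary 8.** *Suppose in addition that $\operatorname{gap}(z)\ge\mu\operatorname{dist}(z,\mathcal Z^*)^2$ on $\mathcal X\times\mathcal Y$ for some $\mu>0$. With $\eta_k=\kappa^{-1}(k+1)^{-7/13}$, every $K\ge1$ satisfies*

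$$
\mathrm E[\operatorname{dist}(z^{(K)},\mathcal Z^*)^2]\le C(1+\mu^{-1})\,n^4K^{-1/13}.
$$

**Proof.** Restart the analysis at $\lfloor K/2\rfloor$. For the remaining steps, $\delta\le CK^{-6/13}$. By Theorem 7(i) and Proposition 2, some index $k$ with $\lfloor K/2\rfloor\le k<K$ has

$$
\mathrm E[\operatorname{gap}(z^{(k)})+(\ell^{(k)}-f^*)^2]\le Cn^4K^{-1/13}.
$$

Center $V$ at the saddle point nearest to $z^{(k)}$. Then $\mathrm E[V^{(k)}]\le C(1+\mu^{-1})n^4K^{-1/13}$. By Lemma 1 restarted at $k$, and since $\mathcal LV\le C\eta$,

$$
\mathrm E[V^{(K)}]-\mathrm E[V^{(k)}]\le C\Big(\eta_k+\sum_{j=k}^{K-1}\eta_j^2\Big)\le CK^{-1/13}.\qquad∎
$$

Finally, both players may use the second moment estimate of AMSGrad (Reddi et al., 2018), stored with a finite precision $\varepsilon>0$. Let $\beta_2\in[0,1)$ and $v^{(0)}=0$. With componentwise operations, set

$$
v^{(k+1)}=\beta_2v^{(k)}+(1-\beta_2)(\hat g,\hat h)^2,\qquad w^{(k+1)}=\varepsilon\Big\lceil1+\varepsilon^{-1}\max_{j\le k+1}\sqrt{v^{(j)}}\Big\rceil .
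$$

In both the steps and the projections, replace $M$ by $M\operatorname{diag}(w_x^{(k+1)})$, and replace the identity scaling of the second player by $\operatorname{diag}(w_y^{(k+1)})$.

**Corollary 9.** *Theorem 7(ii) also holds for this Adam-type method.*

**Proof.** The sequence $w^{(k)}$ is nondecreasing and takes values in a fixed finite set, so it is eventually constant.

Fix a time $k_0$ and a possible value $w$. Consider the run that agrees with the given one up to time $k_0$ and afterwards uses $w$, with the same samples. In the variables $\operatorname{diag}(w)^{1/2}z$, its continuation is Algorithm 1 for a game satisfying Assumption 1, with an admissible random initial state. It therefore converges almost surely.

There are countably many pairs $(k_0,w)$, and the actual run coincides with one of these runs. ∎

## 4 Results on two benchmark games

This section shows that both ingredients of Algorithm 1 are needed. We take $\beta_1=0$ and exact oracles. The first game shows that the learning rate has to increase with the loss, as it does in the Adaptive Mode of AdamL.

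**Proposition 10.** *Let $a$ be positive and Lipschitz, and let $f^*$ be an interior point of $\mathcal I$. Suppose that $a$ is constant near $f^*$ or that $a'(f^*)<0$. Let $f=f^*+xy$ on a square centered at the origin, small enough that $f$ takes values in $\mathcal I$. With stepsizes as in Theorem 7(ii), no run with $z^{(0)}\ne0$ converges to the unique saddle point $0$.*

**Proof.** Normalize $f^*=0$ and $a(0)=1$, and put $S=Mx^2+y^2$. Before projection, each step applies an invertible linear map to $z$. The projection sends nonzero points to nonzero points, so $S^{(k)}>0$ for all $k$.

Suppose that $z^{(k)}\to0$. Then $\ell^{(k)}\to0$ and the projections are eventually inactive. From then on,

$$
S^{(k+1)}=S-2\eta(a-1)xy+\eta^2(x^2+a^2y^2/M)\ge(1-C\eta|a-1|)\,S .
$$

To reach a contradiction, it suffices to prove $\sum_k\eta_k|a(\ell^{(k)})-1|<\infty$. This is clear if $a$ is constant near zero.

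If $a'(0)<0$, then for large $k$,

$$
\begin{aligned}
V^{(k+1)}-V^{(k)}&\ge-\eta(a-1)\ell+c\eta^2S-C\eta^2(f-\ell)^2\\
&\ge c\eta\ell^2+c\eta^2S-C\eta^2(S^2+\ell^2)\ \ge\ 0 .
\end{aligned}
$$

Since $V^{(k)}\to0$, eventually $V^{(k)}\le0$. This implies $S\le C\ell^2$, and hence $|f|\le|\ell|/2$ for large $k$. Thus $|\ell^{(k+1)}|\le(1-\kappa\eta_k/2)|\ell^{(k)}|$. Telescoping gives $\sum_k\eta_k|\ell^{(k)}|<\infty$, which suffices because $a$ is Lipschitz. ∎

The second game shows that no deterministic choice of $M$ can work, whatever rule selects the scalar learning rates.

**Proposition 11.** *Fix a positive diagonal $2\times2$ matrix $M$. Let $f=x^TM^{1/2}y$ on $\{\|M^{1/2}x\|\le1\}\times\{\|y\|\le1\}$. In Algorithm 1, replace the two scalar learning rates by arbitrary numbers $\eta_k',\eta_k''\ge0$, chosen in any way. If $M^{1/2}x^{(0)}$ and $y^{(0)}$ are linearly independent, then the iterates do not converge to the unique saddle point $0$.*

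**Proof.** Let $\tilde x=M^{1/2}x$. Before projection, one step gives

$$
\det[\tilde x-\eta_k'y,\ y+\eta_k''\tilde x]=(1+\eta_k'\eta_k'')\det[\tilde x,\,y].
$$

The projections multiply the determinant by positive numbers, so it never vanishes. If the iterates converged to zero, the projections would eventually be inactive. The modulus of the determinant would then be positive and nondecreasing, which is a contradiction. ∎

## 5 Conclusion

A learning rate that increases with the running loss, together with one random rescaling of the coordinates, makes stochastic descent–ascent converge in every Lipschitz convex–concave game on compact convex sets. Only one player needs to use the loss, and neither needs to know the value of the game. This gives a rigorous basis to the principle behind AdamL's treatment of the discriminator and behind loss-aware schedulers for adversarial training.

The analysis has three limits. The rate $K^{-1/12}$ is slower than the rate of the averaged iterate, and we do not claim that the powers of $K$ or $n$ are optimal. Without a growth condition, the last iterate is shown to converge but no rate is given for it. The results also do not cover AdamL verbatim or the nonconvex games that arise with neural networks.
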